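# Transfer Beyond the Nearest Task: Exact Guarantees for Successor Features and Generalised Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that has solved many tasks should be better prepared for a new one than an agent that has solved only the most similar of them. The guarantee of Barreto et al. (2018) for successor features (SFs) and generalised policy improvement (GPI) cannot express this, because it depends on the solved tasks only through the distance to the nearest one. In this paper we strengthen that guarantee in two ways. First, we replace the nearest-task distance with a collective distance $\Delta$, the value of a linear programme involving all $n$ solved tasks. The policy and the assumptions are unchanged, and the new distance is never larger and can be $n$ times smaller. Second, we give a variant of GPI that pays no separate penalty for rewards outside the span of the features. With exact values its loss is at most $2\gamma^2\Delta/(1-\gamma)$. This is optimal for every collection of reward functions: no rule based on the SFs of the visited states has a smaller worst case over the dynamics. As a consequence we characterise the sets of base tasks that support transfer under all dynamics. For tasks that spread a unit penalty over $d$ object types, $2^{\Theta(1/\eta)}\log d$ base tasks are necessary and sufficient for accuracy $\eta$, whereas any nearest-task guarantee needs $\binom{d}{\lceil 1/\eta\rceil-1}$.

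## 1 Introduction

Solving a reinforcement learning (RL) problem from scratch is expensive, so an agent that faces many problems in one environment has good reason to reuse its solutions. To decide which tasks are worth solving in advance, its designer needs to know what their solutions will be worth later. This decision often comes before much is known about the dynamics.

Successor features and generalised policy improvement (SF&GPI) provide a way to reuse solutions (Barreto et al., 2017). Barreto et al. (2018) proved a guarantee for this framework that covers arbitrary rewards and holds for all dynamics. It has three terms: the error in representing the new reward, the distance to the nearest solved task, and the error in the value functions. Although GPI uses all the stored policies, this bound never promises more than the policy of the nearest task achieves alone.

In this paper we strengthen that result in two ways. First, we show that several tasks can jointly guarantee good transfer even when each is far from the new task. The reason is an asymmetry. A solved task that overvalues an event may lead its policy to pursue that event. If different tasks undervalue different events, however, their errors average out. This yields a smaller distance and a stronger bound for the same GPI policy. Second, we remove the representation term by scoring each stored policy under its own lower bound on the new reward.

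With exact values the resulting guarantee is the best possible for each individual collection of rewards, including its constant. We use this to answer, for unknown dynamics, the question of Barreto et al. (2018) of how to define a "behavioural basis". Such a basis can be exponentially smaller than nearest-task guarantees suggest.

## 2 Background

We begin with the notation and the result to be improved.

### 2.1 Reinforcement learning

We consider Markov decision processes with finite state and action spaces $\mathcal S$ and $\mathcal A$, dynamics $p$, and discount factor $\gamma\in(0,1)$ (Puterman, 1994).

It will be useful to speak of the same task under different dynamics. We therefore fix a finite set $X$ of *events*, such as picking up an object of a given type, and call a function $f:X\to\mathbb R$ a *task*. For a distribution $\mu$ on $X$ we write $f(\mu)=\sum_x\mu(x)f(x)$. An *environment* consists of $\mathcal S$, $\mathcal A$, $p$ and, for each $(s,a)$, the distribution $\rho_{s,a}$ of the event it emits. The expected reward is $f(s,a)\equiv f(\rho_{s,a})$.

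Inequalities between tasks and the norm $\|f\|_\infty$ refer to $X$. No generality is lost: taking $X=\mathcal S\times\mathcal A$ gives arbitrary reward functions with their usual norm.

We write $V^\pi_f$ and $Q^\pi_f$ for the discounted value functions of policy $\pi$ on task $f$, and $V^*_f$ and $Q^*_f$ for the optimal ones. The subscript $j$ abbreviates $r_j$, and we omit the subscript for the new task $r$.

### 2.2 SF&GPI

The agent has optimal policies $\pi_1,\dots,\pi_n$ for *base tasks* $r_1,\dots,r_n$. The SFs of $\pi_j$ are the expected discounted sums of a feature vector under $\pi_j$. They give the value of $\pi_j$ on any task in the span of the features.

Given a new task $r$, the agent picks a *reference task* $r_0$, typically in that span, and computes approximations with

$$\|\tilde Q^{\pi_j}_0-Q^{\pi_j}_0\|_\infty\le\epsilon\qquad(j=1,\dots,n).\tag{1}$$

It then follows a GPI policy

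$$\pi(s)\in\operatorname*{argmax}_a\max_j\tilde Q^{\pi_j}_0(s,a).\tag{2}$$

Proposition 1 of Barreto et al. (2018) states that

$$\|Q^*-Q^\pi\|_\infty\le\frac{2}{1-\gamma}\Big(\|r-r_0\|_\infty+\min_j\|r_0-r_j\|_\infty+\epsilon\Big).\tag{3}$$

By the triangle inequality, the right-hand side is at least $\frac{2}{1-\gamma}\min_j\|r-r_j\|_\infty$. Following the policy of the nearest base task already guarantees this much.

## 3 Extending the notion of distance

The policy $\pi_j$ is optimal for every task $cr_j+b$ with $c\ge0$. We call such a task a *minorant* of $r$ if it never exceeds $r$, and write

$$G_j(r)\equiv\{cr_j+b\;:\;c\ge0,\ b\in\mathbb R,\ cr_j+b\le r\}.$$

The *collective distance* from $r$ to the base tasks measures how closely an average of minorants can approach $r$:

$$\Delta(r)\equiv\frac12\min\Big\{\Big\|r-\sum_j\lambda_jg_j\Big\|_\infty:\ \lambda_j\ge0,\ \sum_j\lambda_j=1,\ g_j\in G_j(r)\Big\}.\tag{4}$$

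Substituting $\lambda_jg_j=C_jr_j+B_j$ shows that $2\Delta(r)$ is the value of a linear programme with $3n+1$ variables:

$$\min t\quad\text{s.t.}\quad C_jr_j+B_j\le\lambda_jr\ \ \forall j,\quad r-\sum_j(C_jr_j+B_j)\le t,\quad C,\lambda\ge0,\quad\sum_j\lambda_j=1.\tag{5}$$

If $\lambda_j=0$ in a solution, then $C_jr_j+B_j\le0$ and we may set $C_j=B_j=0$. So the substitution can be reversed, and the minimum in (4) is attained.

### 3.1 Guarantees based on all the base tasks

Our main result replaces the minimum in (3) with $\Delta$.

**Proposition 1.** *Let $r$ and $r_0$ be arbitrary tasks, suppose that (1) holds, and let $\pi$ be given by (2). Then*

$$\|Q^*-Q^\pi\|_\infty\le\frac{2\gamma}{1-\gamma}\Big(\|r-r_0\|_\infty+\gamma\,\Delta(r_0)+\epsilon\Big).\tag{6}$$

All proofs are in the supplementary material. Part of the gain over (3) comes from rescaling and shifting the base tasks. To isolate the gain from combining them, define

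$$\Delta_{\rm near}(r)\equiv\min_j\ \min_{c\ge0,\,b}\|r-cr_j-b\|_\infty.$$

This is the smallest value of (4) obtainable from a single base task.

**Proposition 2.** *For every task $r$:*

*(a) $\frac1n\Delta_{\rm near}(r)\le\Delta(r)\le\Delta_{\rm near}(r)\le\min_j\|r-r_j\|_\infty$;*

*(b) $\Delta(r)\le\|r-r_0\|_\infty+\Delta(r_0)$ for every task $r_0$;*

*(c) some $r_0\in\operatorname{span}\{1,r_1,\dots,r_n\}$ has $\|r-r_0\|_\infty\le\Delta(r)$ and $\Delta(r_0)\le\Delta(r)$.*

By part (a), (6) implies (3). The factor $n$ is attained. Let $X=\{0,1,\dots,n\}$, where $0$ means that nothing is picked up and the other events are object types. Let $r$ pay $1$ for every object, and let $r_j$ pay $1$ for every object except those of type $j$. Since $r_j$ does not distinguish the events $0$ and $j$, we have $\Delta_{\rm near}(r)=1/2$. Each $r_j$ is a minorant of $r$, and their average is within $1/n$ of $r$, so $\Delta(r)=1/(2n)$.

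In this example, with $r_0=r$ and $\epsilon=0$, the bound (3) is $2/(1-\gamma)$, twice the range of possible returns. The bound (6) is $\gamma^2/(n(1-\gamma))$.

Part (c) concerns the proposal of Barreto et al. (2018) to use the base rewards as features. Adding a constant to $r_0$ does not affect action selection, so these features always provide a reference task for which both distances in (6) are at most $\Delta(r)$.

### 3.2 Removing the reference task

The first term of (6) arises because all policies are evaluated on one surrogate for $r$. GPI does not require this. It is enough to score each policy under its own minorant of $r$. Algorithm 1 does so, using the true reward for the first step and subtracting a margin for approximation error.

> **Algorithm 1** GPI with minorants
>
> **Require:** tasks $r,r_1,\dots,r_n$, and approximations with $\|\tilde Q^{\pi_j}_j-Q^{\pi_j}_j\|_\infty\le\epsilon_j$
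>
> 1. Over $\lambda$ and $g_j=c_jr_j+b_j$ as in (4), minimise
> $$\Gamma\equiv\frac\gamma2\Big\|r-\sum_j\lambda_jg_j\Big\|_\infty+\sum_j\lambda_jc_j\epsilon_j .$$
> 2. For each $j$, let
> $$\hat q_j(s,a)\leftarrow r(s,a)-g_j(s,a)+c_j\tilde Q^{\pi_j}_j(s,a)+\frac{b_j-(1+\gamma)c_j\epsilon_j}{1-\gamma}.$$
> 3. **Return** $\pi(s)\in\operatorname{argmax}_a\max_j\hat q_j(s,a)$.

Step 1 is the programme (5) with objective $\gamma t/2+\sum_jC_j\epsilon_j$. It does not involve the dynamics.

**Proposition 3.** *For every task $r$, the policy returned by Algorithm 1 satisfies $\|Q^*-Q^\pi\|_\infty\le\frac{2\gamma}{1-\gamma}\Gamma$, and $\Gamma\le\min_j(\gamma\|r-r_j\|_\infty+\epsilon_j)$. If all $\epsilon_j=0$, then*

$$\|Q^*-Q^\pi\|_\infty\le\frac{2\gamma^2}{1-\gamma}\,\Delta(r).\tag{7}$$

By Proposition 2(b), (7) is at least as strong as (6) for every reference task. It is the bound we would get if every policy could be evaluated exactly on $r$. Yet the algorithm uses only the value of each policy on its own base task, and $r$ need not lie in the span of the base rewards. The errors $\epsilon_j$, which now refer to the base tasks, enter through a weighted sum, so an inaccurate value function can be given weight zero.

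### 3.3 Showing that the guarantee is exact

We now ask whether any use of SFs can improve on (7). Call a decision rule *local* if, besides the tasks, $\gamma$ and its own trajectory, it has access only to the following at each visited state $s$:

- the distributions $\rho_{s,a}$ and the actions $\pi_j(s)$;
- the exact values $Q^{\pi_j}_f(s,a)$ for all $j$, all $a$ and all tasks $f$.

The last item includes the exact SFs for any features defined on $X$. The rule may be randomised and may have unlimited memory. For such a rule, $Q^\pi(s,a)$ is the expected return when the first action is $a$ and the rule acts thereafter. With exact values and a fixed order for breaking ties, both (2) and Algorithm 1 are deterministic local rules.

**Proposition 4.** *Let $r,r_1,\dots,r_n$ be any tasks and let $m>n$. For every local rule $\pi$ there are an environment with four states and $m$ actions, and optimal policies for the base tasks, such that*

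$$\|Q^*-Q^\pi\|_\infty\ge\Big(1-\frac1m\Big)\frac{2\gamma^2}{1-\gamma}\,\Delta(r).$$

*For a deterministic rule the factor $1-1/m$ can be dropped.*

Propositions 3 and 4 together show that, for every collection of tasks,

$$\min_{\text{local rules}}\ \ \sup_{\text{environments},\ \pi_1,\dots,\pi_n}\|Q^*-Q^\pi\|_\infty=\frac{2\gamma^2}{1-\gamma}\,\Delta(r).\tag{8}$$

Hence no function of the rewards can replace $\Delta$ and be smaller on even one instance. Taking $n=1$ also shows that any general guarantee of the form $\min_jF(r,r_j)$ is at least $\frac{2\gamma^2}{1-\gamma}\Delta_{\rm near}(r)$.

In Section B we also determine the exact worst case of the policy (2) when $r_0\ne r$ or $\epsilon>0$. It follows from this that none of the three coefficients in (6) can be lowered.

## 4 Building a behavioural basis

Barreto et al. (2018) observed that base tasks which span the rewards of interest need not lead to good GPI policies, and asked for a notion of basis that does. Equation (8) gives an answer when the base tasks must be chosen without knowing the dynamics.

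Say that $r_1,\dots,r_n$ form an *$\eta$-basis* for a family of tasks $\mathcal W$ if, for each $r\in\mathcal W$, GPI with $r_0=r$ and $\epsilon=0$ loses at most $\gamma^2\eta/(1-\gamma)$ in every environment, however ties are broken. By Propositions 1 and 4, this holds if and only if

$$2\Delta(r)\le\eta\quad\text{for all }r\in\mathcal W.\tag{9}$$

The condition does not depend on $\gamma$, and no other local rule can relax it. Let $N(\mathcal W,\eta)$ be the size of the smallest $\eta$-basis.

### 4.1 Tasks

We consider object-collection tasks like those of Barreto et al. (2018), with $d$ object types and arbitrary dynamics. Let $X=\{0,1,\dots,d\}$ and

$$\mathcal W^+=\Big\{r:\ r(0)=0,\ r\ge0,\ \sum_xr(x)\le1\Big\},\qquad\mathcal W^-=-\mathcal W^+.$$

A task in $\mathcal W^-$ spreads at most one unit of penalty over the object types. The environment need not allow the agent to avoid all objects. In terms of features, this setting covers every $\phi(s,a)\in\mathbb R^d$ with $\phi\ge0$ and $\|\phi\|_1\le1$.

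### 4.2 Results and discussion

**Proposition 5.** *Let $0<\eta\le1/20$ and $d\ge2/\eta$.*

*(a) With $t=\lceil2/\eta\rceil$ and $k=\lfloor1/(10\eta)\rfloor-1$,*

$$(8/5)^k\big(\log_6(d-2k)-1\big)\le N(\mathcal W^-,\eta)\le7^t\lceil12t\ln d\rceil.\tag{10}$$

*Thus $N(\mathcal W^-,\eta)=2^{\Theta(1/\eta)}\log d$ as $\eta\to0$, uniformly in $d$.*

*(b) If $2\Delta_{\rm near}(r)\le\eta$ for all $r\in\mathcal W^-$, then $n\ge\binom{d}{\lceil1/\eta\rceil-1}$.*

*(c) With $m=\lfloor1/(2\eta)\rfloor$, we have $N(\mathcal W^+,\eta)\ge(d/m)^{m/2}$.*

At fixed accuracy, (3) and all its single-task refinements require a number of base tasks that is polynomial in $d$, of degree about $1/\eta$. Proposition 1 certifies the same accuracy for ordinary GPI with $O(\log d)$ base tasks.

The basis is built by hashing the object types into a few groups and penalising whole groups. Each base policy then avoids many harmless objects, so no base task needs to be close to the new task. Different hash functions make different mistakes, and GPI benefits from whichever policy is least affected at the current state.

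The saving can never be more than exponential. If $n$ tasks form an $\eta$-basis for a family with $\|r\|_\infty\le1$, Proposition 2(c) places the family within $\eta/2$ of a space of dimension $n+1$. By the usual volume bound, it can then be covered to distance $\eta$ by $(3+4/\eta)^{n+1}$ tasks.

Part (c) shows that the saving is not available for every family. The families $\mathcal W^+$ and $\mathcal W^-$ have the same span and the same covering numbers, but the bases of the first are exponentially larger. A bound based on a norm of reward differences cannot detect this distinction.

## 5 Related work

The nearest-task guarantee originates with Barreto et al. (2017). Besides (3), it has been extended to universal approximators (Borsa et al., 2019), to nonlinear functions of the features (Reinke & Alameda-Pineda, 2023), and to changes in the dynamics (Nikulski et al., 2026). Zhang et al. (2024) have a factor $\gamma$ on the distance, and Kim et al. (2026) give a partly multiplicative transfer lemma for nearby weight vectors. Each of these compares the new task with one solved task at a time. The invariance of reward distances to shifts and positive scaling is also well known (Gleave et al., 2021).

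The closest earlier work does combine several tasks. Nemecek & Parr (2021) bound the optimal value of a conic combination of base tasks by the same combination of their optimal values, and Kim et al. (2022) treat linear combinations. Alegre et al. (2022) relate the first of these bounds, by duality, to the linear programme of optimistic linear support. These certificates use the values learned in a particular environment, where they can be smaller than any bound that holds for all dynamics. Our Lemma 2 uses the same convexity, and Lemma 3 is a worst-case counterpart of that programme. Taking a maximum of optimal value functions, as Algorithm 1 does, appears in work on task composition (van Niekerk et al., 2019; Adamczyk et al., 2023). To our knowledge, the distance (4), its exactness (8) and the separation in Proposition 5 are new.

Zahavy et al. (2021), Alver & Precup (2022) and Alegre et al. (2022; 2025) construct sets of policies by interacting with a given environment or by assuming structure in it. Methods that use a model (Thakoor et al., 2022) or train a further policy (Alegre et al., 2025) are not local, so Proposition 4 does not limit them. Our basis adapts the count-min sketch of Cormode & Muthukrishnan (2005). The last step of its lower bound is the standard volume argument for the rank of a perturbed identity matrix (see Alon, 2009).

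## 6 Conclusion

We strengthened the guarantee for SF&GPI in two ways. The distance to the nearest base task can be replaced by a collective distance that is up to $n$ times smaller, and a variant of GPI removes the separate cost of rewards outside the span of the features. With exact values, the resulting bound equals the minimax loss of local rules for every collection of tasks. It identifies the sets of base tasks that support transfer under all dynamics, and these can be exponentially smaller than nearest-task bounds require. We leave open the minimax loss over all rules, for each collection of tasks, when the values are inexact.

## References

Adamczyk, J., Makarenko, V., Arriojas, A., Tiomkin, S., and Kulkarni, R. V. Bounding the optimal value function in compositional reinforcement learning. *UAI*, 2023.

Alegre, L. N., Bazzan, A. L. C., and da Silva, B. C. Optimistic linear support and successor features as a basis for optimal policy transfer. *ICML*, 2022.

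Alegre, L. N., Bazzan, A. L. C., Barreto, A., and da Silva, B. C. Constructing an optimal behavior basis for the option keyboard. *NeurIPS*, 2025.

Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.

Alver, S. and Precup, D. Constructing a good behavior basis for transfer using generalized policy updates. *ICLR*, 2022.

Barreto, A., Dabney, W., Munos, R., Hunt, J. J., Schaul, T., van Hasselt, H., and Silver, D. Successor features for transfer in reinforcement learning. *NIPS*, 2017.

Barreto, A., Borsa, D., Quan, J., Schaul, T., Silver, D., Hessel, M., Mankowitz, D., Žídek, A., and Munos, R. Transfer in deep reinforcement learning using successor features and generalised policy improvement. *ICML*, 2018. arXiv:1901.10964.

Borsa, D. et al. Universal successor features approximators. *ICLR*, 2019.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.

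Gleave, A., Dennis, M., Legg, S., Russell, S., and Leike, J. Quantifying differences in reward functions. *ICLR*, 2021.

Kim, C. W., Moondra, J., Nahavandi, R., Perrault, A., Tambe, M., and Gupta, S. Many preferences, few policies: compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.

Kim, J., Park, S., and Kim, G. Constrained GPI for zero-shot transfer in reinforcement learning. *NeurIPS*, 2022.

Nemecek, M. and Parr, R. Policy caches with successor features. *ICML*, 2021.

Nikulski, E., Habib, Y., Gomez, V., Jonsson, A., Moreno-Bote, R., and Segovia-Aguas, J. Robust successor features. arXiv:2609.31016, 2026.

Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Reinke, C. and Alameda-Pineda, X. Successor feature representations. *TMLR*, 2023.

Thakoor, S., Rowland, M., Borsa, D., Dabney, W., Munos, R., and Barreto, A. Generalised policy improvement with geometric policy composition. *ICML*, 2022.

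van Niekerk, B., James, S., Earle, A., and Rosman, B. Composing value functions in reinforcement learning. *ICML*, 2019.

Zahavy, T. et al. Discovering a set of policies for the worst case reward. *ICLR*, 2021.

Zhang, S. et al. SF-DQN: provable knowledge transfer using successor feature for deep reinforcement learning. *ICML*, 2024.

---

# Supplementary Material

This supplement contains the proofs and one further result. Each proposition is recalled before its proof. We write $H=1/(1-\gamma)$, $[n]=\{1,\dots,n\}$ and $Pv(s,a)=\sum_{s'}p(s'|s,a)v(s')$. Given weights and minorants as in (4), we write $\bar g=\sum_j\lambda_jg_j$.

## A Proof of theoretical results

Call $q:\mathcal S\times\mathcal A\to\mathbb R$ a *subsolution* for task $f$ if $q\le f+\gamma P\max_bq(\cdot,b)$ on $\mathcal S\times\mathcal A$. The action-value function of any stationary policy on $f$ is a subsolution. Our first lemma is the GPI theorem of Barreto et al. (2017), stated for subsolutions.

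**Lemma 1.** *Let $q_1,\dots,q_n$ be subsolutions for $f$, let $\|\tilde q_j-q_j\|_\infty\le\epsilon$, and let $\pi(s)\in\operatorname{argmax}_a\max_j\tilde q_j(s,a)$. Then $V^\pi_f(s)\ge\max_{a,j}q_j(s,a)-2H\epsilon$ for all $s$.*

*Proof.* Let $v(s)=\max_{a,j}q_j(s,a)$. By the choice of $\pi$ and the subsolution property,

$$v(s)-2\epsilon\le\max_jq_j(s,\pi(s))\le f(s,\pi(s))+\gamma Pv(s,\pi(s)).$$

Subtracting the Bellman equation of $V^\pi_f$ gives $\max_s(v-V^\pi_f)\le2\epsilon+\gamma\max_s(v-V^\pi_f)$, and the claim follows. ∎

**Lemma 2.** *Let $f$ be a task, $g_j\in G_j(f)$, and $\lambda$ a probability vector. Put $q_j=f+\gamma PV^{\pi_j}_{g_j}$. Then each $q_j$ is a subsolution for $f$, $q_j\le Q^{\pi_j}_f$, and*

$$\sum_j\lambda_jq_j\ge Q^*_f-\gamma H\|f-\bar g\|_\infty .$$

*Proof.* Since $g_j\le f$, we have $q_j\ge Q^{\pi_j}_{g_j}$. Hence $\max_bq_j(\cdot,b)\ge V^{\pi_j}_{g_j}$, which makes $q_j$ a subsolution. Also $V^{\pi_j}_{g_j}\le V^{\pi_j}_f$, so $q_j\le Q^{\pi_j}_f$.

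Let $\sigma$ be optimal for $f$. The policy $\pi_j$ is optimal for $g_j$, and values are linear in the reward. Therefore

$$\sum_j\lambda_jV^{\pi_j}_{g_j}\ge\sum_j\lambda_jV^\sigma_{g_j}=V^\sigma_{\bar g}\ge V^*_f-H\|f-\bar g\|_\infty .$$

Apply $\gamma P$ to both sides and add $f$. ∎

**Lemma 3.** *With $\mu,\mu_1,\dots,\mu_n$ ranging over distributions on $X$,*

$$2\Delta(r)=\max\Big\{r(\mu)-\max_jr(\mu_j)\ :\ r_j(\mu_j)\ge r_j(\mu)\text{ for all }j\Big\}.$$

*Proof.* The right-hand side is the linear programme that maximises $t$ subject to $r_j(\mu_j)\ge r_j(\mu)$ and $r(\mu)-r(\mu_j)\ge t$ for all $j$. It is feasible and bounded. Give these constraints multipliers $C_j\ge0$ and $\lambda_j\ge0$. The Lagrangian is

$$t+\sum_jC_j\big(r_j(\mu_j)-r_j(\mu)\big)+\sum_j\lambda_j\big(r(\mu)-r(\mu_j)-t\big).$$

Its supremum over $t$ and the distributions is finite only if $\sum_j\lambda_j=1$. In that case it equals

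$$\max_X\Big(r-\sum_jC_jr_j\Big)+\sum_j\max_X\big(C_jr_j-\lambda_jr\big).\tag{11}$$

By strong duality, the value of the programme is the minimum of (11) over $C$ and $\lambda$.

In (5), for fixed $C$ and $\lambda$, the best choice is $B_j=-\max_X(C_jr_j-\lambda_jr)$. The least feasible $t$ is then (11). So the two values agree. ∎

**Proposition 1.** *Under (1), the policy (2) satisfies $\|Q^*-Q^\pi\|_\infty\le2\gamma H(\|r-r_0\|_\infty+\gamma\Delta(r_0)+\epsilon)$.*

*Proof.* Apply Lemma 2 to $f=r_0$, with weights and minorants that attain $\Delta(r_0)$. This gives $\max_jQ^{\pi_j}_0\ge Q^*_0-2\gamma H\Delta(r_0)$. Lemma 1, applied to the subsolutions $Q^{\pi_j}_0$, then gives

$$V^\pi_0\ge V^*_0-2\gamma H\Delta(r_0)-2H\epsilon .$$

Replacing $r_0$ by $r$ changes the value of every policy by at most $H\|r-r_0\|_\infty$. Hence

$$0\le V^*-V^\pi\le2H\big(\|r-r_0\|_\infty+\gamma\Delta(r_0)+\epsilon\big).$$

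Finally, $Q^*-Q^\pi=\gamma P(V^*-V^\pi)$. ∎

**Proposition 2.** *(a) $\Delta_{\rm near}(r)/n\le\Delta(r)\le\Delta_{\rm near}(r)\le\min_j\|r-r_j\|_\infty$. (b) $\Delta(r)\le\|r-r_0\|_\infty+\Delta(r_0)$. (c) Some $r_0\in\operatorname{span}\{1,r_1,\dots,r_n\}$ has $\|r-r_0\|_\infty\le\Delta(r)$ and $\Delta(r_0)\le\Delta(r)$.*

*Proof.* (a) The last inequality is the choice $c=1$, $b=0$. If $c\ge0$ and $\|r-cr_j-b\|_\infty=\delta$, then $cr_j+b-\delta$ is a minorant within $2\delta$ of $r$. This proves the middle inequality.

For the first, take a solution of (4) and an index with $\lambda_j\ge1/n$. All the functions $r-g_l$ are nonnegative, so $0\le\lambda_j(r-g_j)\le r-\bar g\le2\Delta(r)$. Therefore $\|r-g_j-n\Delta(r)\|_\infty\le n\Delta(r)$.

(b) Let $\alpha=\|r-r_0\|_\infty$ and take a solution of (4) for $r_0$. The tasks $g_j-\alpha$ are minorants of $r$, and $r-(\bar g-\alpha)\le2\alpha+2\Delta(r_0)$.

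(c) Take a solution of (4) for $r$ and let $r_0=\bar g+\Delta(r)$. Then $\|r-r_0\|_\infty\le\Delta(r)$. The tasks $g_j-\Delta(r)$ are therefore minorants of $r_0$, and their weighted average is $r_0-2\Delta(r)$. ∎

**Proposition 3.** *Algorithm 1 satisfies $\|Q^*-Q^\pi\|_\infty\le2\gamma H\Gamma$, with $\Gamma\le\min_j(\gamma\|r-r_j\|_\infty+\epsilon_j)$. If all $\epsilon_j=0$, then (7) holds.*

*Proof.* Let $q_j$ be as in Lemma 2 with $f=r$, so that $q_j=r-g_j+c_jQ^{\pi_j}_j+Hb_j$. Put $e_j=c_j\epsilon_j$ and $\beta_j=(1+\gamma)He_j$. Then $\|\hat q_j+\beta_j-q_j\|_\infty\le e_j$. Since $q_j$ is a subsolution for $r$,

$$\hat q_j\le q_j+e_j-\beta_j\le r+\gamma P\max_b\hat q_j(\cdot,b)+\gamma(e_j+\beta_j)+e_j-\beta_j .$$

The constants on the right sum to zero, so $\hat q_j$ is also a subsolution for $r$. Moreover, $\hat q_j\ge q_j-e_j-\beta_j=q_j-2He_j$. Lemma 1 with $\epsilon=0$, followed by Lemma 2, gives

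$$V^\pi(s)\ge\max_a\sum_j\lambda_j\hat q_j(s,a)\ge V^*(s)-\gamma H\|r-\bar g\|_\infty-2H\sum_j\lambda_je_j=V^*(s)-2H\Gamma .$$

Applying $\gamma P$ proves the first claim.

Putting all the weight on $g_j=r_j-\|r-r_j\|_\infty$ shows that $\Gamma\le\gamma\|r-r_j\|_\infty+\epsilon_j$. If all $\epsilon_j=0$, then $\Gamma=\gamma\Delta(r)$ by definition. ∎

**Proposition 4.** *For any tasks, any $m>n$ and any local rule, some environment with four states and $m$ actions has $\|Q^*-Q^\pi\|_\infty\ge(1-1/m)\,2\gamma^2H\Delta(r)$. For a deterministic rule the factor $1-1/m$ can be dropped.*

*Proof.* Let $\mu,\mu_1,\dots,\mu_n$ attain the maximum in Lemma 3. For each $a^\dagger\in[m]$, define an environment with states $s_0,s_1,s_+,s_-$ as follows.

- At $s_0$ every action emits an event from $\mu$ and leads to $s_1$.
- At $s_1$ every action emits from $\mu$. Action $a^\dagger$ leads to $s_+$ and the others lead to $s_-$.
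- The states $s_+$ and $s_-$ are absorbing. In both, action $l\le n$ emits from $\mu_l$. The remaining actions emit from $\mu$ at $s_+$ and from $\mu_1$ at $s_-$.

Choose $\iota(j)\in\operatorname{argmax}_{l\le n}r_j(\mu_l)$. Let $\pi_j$ take action $1$ at $s_0$ and $s_1$, and action $\iota(j)$ at $s_+$ and $s_-$. We have $r_j(\mu_{\iota(j)})\ge r_j(\mu_j)\ge r_j(\mu)$, so $\pi_j$ is optimal for $r_j$ in both absorbing states. It has the same value in both, and hence it is optimal everywhere.

Each $\pi_j$ emits from the same distribution at $s_+$ and $s_-$. Consequently, nothing that a local rule observes at $s_0$ or $s_1$ depends on $a^\dagger$. Starting from the pair $(s_0,1)$, the distribution of its action at $s_1$ is therefore the same in all $m$ environments. Choose $a^\dagger$ with probability at most $1/m$ under this distribution. If the rule is deterministic, choose one with probability zero.

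An optimal policy for $r$ goes to $s_+$ and earns $r(\mu)$ at every step, which is the largest expected reward in the environment. At $s_-$ every action earns at most $\max_lr(\mu_l)=r(\mu)-2\Delta(r)$. Thus $Q^*(s_0,1)-Q^\pi(s_0,1)$ is at least $2\gamma^2H\Delta(r)$ times the probability of entering $s_-$. ∎

**Proposition 5.** *Let $0<\eta\le1/20$ and $d\ge2/\eta$. (a) The bounds (10) hold. (b) If $2\Delta_{\rm near}\le\eta$ on $\mathcal W^-$, then $n\ge\binom d{\lceil1/\eta\rceil-1}$. (c) $N(\mathcal W^+,\eta)\ge(d/m)^{m/2}$ for $m=\lfloor1/(2\eta)\rfloor$.*

*Proof.* We use the criterion (9) throughout.

*(a), upper bound.* Let $L=\lceil12t\ln d\rceil$ and draw maps $h_1,\dots,h_L:[d]\to[2t]$ independently and uniformly. For $x\ne x'$, the number of indices $l$ with $h_l(x)=h_l(x')$ is binomial with mean $L/(2t)$. By the Chernoff bound, it exceeds $L/t$ with probability at most $e^{-L/(6t)}\le d^{-2}$. There are fewer than $d^2$ pairs, so we can fix maps under which every pair collides at most $L/t$ times.

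For each $l\in[L]$ and each $v\in\mathbb Z_{\ge0}^{2t}$ with $\sum_yv(y)\le t$, include the base task

$$r_{l,v}(0)=0,\qquad r_{l,v}(x)=-v(h_l(x))/t\quad(x\in[d]).$$

There are $L\binom{3t}t\le L(27/4)^t\le7^tL$ of them.

Given $r\in\mathcal W^-$, put $z(x)=\lfloor-t\,r(x)\rfloor$, so that $\sum_xz(x)\le t$. Let

$$v_l(y)=\sum_{x:\,h_l(x)=y}z(x),\qquad g_l=r_{l,v_l}-1/t .$$

For $x\in[d]$ we have $g_l(x)\le-(z(x)+1)/t\le r(x)$, and $g_l(0)=-1/t$. So each $g_l$ is a minorant of $r$. Give these $L$ minorants equal weights. For $x\in[d]$,

$$r(x)-\bar g(x)=\Big(r(x)+\frac{z(x)}t\Big)+\frac1t+\sum_{x'\ne x}\frac{z(x')}t\cdot\frac{|\{l:h_l(x')=h_l(x)\}|}L\le0+\frac1t+\frac1t\le\eta .$$

At $x=0$ the difference is $1/t$. Hence $2\Delta(r)\le\eta$.

*(a), lower bound.* Let $r_1,\dots,r_n$ be an $\eta$-basis for $\mathcal W^-$. Note that $k\ge1$ and $(k+1)\eta\le1/10$. For a $k$-element set $T\subset[2k]$, let $T'=[2k]\setminus T$. Call $j$ *compatible* with $T$ if at most $k/4$ elements $y\in T'$ satisfy $r_j(y)\le\max_Tr_j$.

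For each $j$, fix an ordering of $[2k]$ by increasing $r_j$. If $j$ is compatible with $T$, then $T$ lies among the first $\lfloor5k/4\rfloor$ elements of this ordering. For a uniformly random $T$, this has probability

$$\prod_{i=0}^{k-1}\frac{\lfloor5k/4\rfloor-i}{2k-i}\le(5/8)^k .$$

We can therefore fix $T$ whose set $J$ of compatible indices satisfies $|J|\le(5/8)^kn$.

Let $Y=\{2k+1,\dots,d\}$. For $x\in Y$, consider the task $-\mathbf 1_{T\cup\{x\}}/(k+1)\in\mathcal W^-$. Take a solution of (4) for it and put $f_j=-(k+1)g_j$. Each $f_j$ is a nonincreasing affine function of $r_j$, and

$$f_j\ge\mathbf 1_{T\cup\{x\}},\qquad\sum_j\lambda_jf_j\le\mathbf 1_{T\cup\{x\}}+\tfrac1{10}.\tag{12}$$

If $j\notin J$, monotonicity gives $f_j\ge1$ on more than a quarter of $T'$. All the $f_j$ are nonnegative, so averaging the second inequality of (12) over $T'$ gives $\sum_{j\notin J}\lambda_j\le4/10$.

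Let $F_x$ be the restriction of $\sum_{j\in J}\lambda_jf_j$ to $Y$. By (12),

$$F_x(x)\in[0.6,\,1.1],\qquad F_x(x')\in[0,\,0.1]\quad(x'\in Y,\ x'\ne x).$$

The $d-2k$ vectors $F_x$ thus have maximum norm at most $1.1$ and mutual distances at least $1/2$. They lie in the span of the restrictions of $1$ and $\{r_j:j\in J\}$, which has dimension at most $|J|+1$. In that space, the open balls of radius $1/4$ around them are disjoint and lie in a ball of radius $1.35$. Comparing volumes gives $d-2k\le5.4^{|J|+1}\le6^{|J|+1}$. Together with $n\ge(8/5)^k|J|$, this is the lower bound in (10).

*(b)* Let $u=\lceil1/\eta\rceil-1$, so that $\eta<1/u$. For a $u$-element set $T\subset[d]$, let $r=-\mathbf 1_T/u$. If $\|r-cr_j-b\|_\infty\le\eta/2$ with $c\ge0$, then $r_j$ is strictly smaller at every event in $T$ than at every event outside $T$. For a given $j$, this can hold for at most one $T$. Hence $n\ge\binom du$.

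*(c)* Let $r_1,\dots,r_n$ be an $\eta$-basis for $\mathcal W^+$. For each $j$, fix an ordering of $[d]$ by decreasing $r_j$. For an $m$-element set $T\subset[d]$, take a solution of (4) for the task $\mathbf 1_T/m$. Then $mg_j\le\mathbf 1_T$ for all $j$, and $m\bar g\ge1-m\eta\ge1/2$ on $T$.

Some $mg_j$ therefore has average at least $1/2$ on $T$. It is positive on at least $m/2$ elements of $T$ and nowhere outside $T$. Since $g_j$ is a nondecreasing function of $r_j$, the set $T$ contains the first $\lceil m/2\rceil$ elements of the $j$th ordering. For fixed $j$ and uniformly random $T$, this has probability at most $(m/d)^{m/2}$. Every $T$ needs some $j$, so $n\ge(d/m)^{m/2}$. ∎

## B Additional results

Equation (8) assumes exact values. For the policy (2) we can also compute the worst case under the full assumptions of (3).

Fix tasks $r,r_0,r_1,\dots,r_n$ and $\epsilon\ge0$. Let $\Lambda$ be the maximum of

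$$(1-\gamma)\big(r(\xi)-r(\xi')\big)+\gamma\big(r(\mu)-r(\nu)\big)$$

over $l\in[n]$ and distributions $\xi,\xi',\mu,\mu_1,\dots,\mu_n,\nu,\nu'$ on $X$, subject to:

1. $r_j(\mu_j)\ge r_j(\mu)$ for all $j\in[n]$;
2. $r_l(\nu')\ge r_l(\nu)$ and $r_0(\nu')\le r_0(\nu)+2\epsilon$;
3. $(1-\gamma)r_0(\xi)+\gamma r_0(\mu_j)\le(1-\gamma)\big(r_0(\xi')+2\epsilon\big)+\gamma r_0(\nu')$ for all $j\in[n]$.

For each $l$ this is a linear programme.

**Proposition 6.** *The maximum of $\|Q^*-Q^\pi\|_\infty$ over all environments, optimal base policies, approximations satisfying (1) and policies satisfying (2) is $\gamma H\Lambda$.*

*Proof.* *Upper bound.* For a policy $\sigma$, define the distribution

$$\rho^\sigma_{s,a}=(1-\gamma)\,\mathrm E^\sigma\Big[\sum_{t\ge0}\gamma^t\rho_{S_t,A_t}\ \Big|\ S_0\sim p(\cdot|s,a)\Big].$$

For every task $f$ we have $f(\rho^\sigma_{s,a})=(1-\gamma)PV^\sigma_f(s,a)$, and so

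$$(1-\gamma)Q^\sigma_f(s,a)=(1-\gamma)f(\rho_{s,a})+\gamma f(\rho^\sigma_{s,a}).$$

Fix $s$ and an optimal policy $\pi^*$ for $r$. Let $a=\pi^*(s)$ and $a'=\pi(s)$, and let $l$ maximise $\tilde Q^{\pi_l}_0(s,a')$. Set

$$\xi=\rho_{s,a},\quad\mu=\rho^{\pi^*}_{s,a},\quad\mu_j=\rho^{\pi_j}_{s,a},\quad\xi'=\rho_{s,a'},\quad\nu=\rho^\pi_{s,a'},\quad\nu'=\rho^{\pi_l}_{s,a'}.$$

Constraint 1 and the first part of constraint 2 follow from the optimality of the base policies. The second part follows from $V^\pi_0\ge V^{\pi_l}_0-2H\epsilon$, which holds by Lemma 1. Constraint 3 says that $Q^{\pi_j}_0(s,a)\le Q^{\pi_l}_0(s,a')+2\epsilon$, which follows from (1) and (2). The objective equals $(1-\gamma)(V^*(s)-V^\pi(s))$. Hence $V^*-V^\pi\le H\Lambda$, and so $Q^*-Q^\pi\le\gamma H\Lambda$.

*Lower bound.* Take a maximiser. Use $n+1$ actions and four states, with $s_0$, $s_+$ and the base policies at $s_+$ as in the proof of Proposition 4. Constraint 1 makes the base policies optimal at $s_+$. The other two states are as follows.

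- At $s_1$, action $1$ emits from $\xi'$ and leads to $s_-$. The other actions emit from $\xi$ and lead to $s_+$.
- At the absorbing state $s_-$, action $1$ emits from $\nu$ and the other actions emit from $\nu'$.

Let $\pi_l$ take action $2$ at $s_-$, which is optimal by constraint 2. Complete the base policies with any optimal actions. Define $\tilde Q^{\pi_j}_0$ by adding $\epsilon$ to $Q^{\pi_j}_0$ on action $1$ and subtracting $\epsilon$ on all other actions.

Action $1$ then attains the maximum in (2) at $s_-$ by constraint 2, and at $s_1$ by constraint 3. A GPI policy that takes it in both states has $V^\pi(s_1)=r(\xi')+\gamma Hr(\nu)$, while $V^*(s_1)\ge r(\xi)+\gamma Hr(\mu)$. Therefore $Q^*(s_0,1)-Q^\pi(s_0,1)\ge\gamma H\Lambda$. ∎

Finally, the three coefficients of (6) are attained simultaneously. Let $\alpha,\delta,\epsilon\ge0$, $n=1$ and $X=\{1,2,3\}$, with

$$r_0=(2\delta,\,0,\,-2\epsilon),\qquad r_1=(\delta,\,\delta,\,-2\epsilon),\qquad r=r_0+(\alpha,\,\alpha,\,-\alpha).$$

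Then $\|r-r_0\|_\infty=\alpha$ and $\Delta(r_0)\le\|r_0-r_1\|_\infty=\delta$. Let $\mu$ be the point mass at event $1$, let $\xi=\mu_1=\nu'$ be the point mass at event $2$, and let $\xi'=\nu$ be the point mass at event $3$. This choice is feasible and has objective $2(\alpha+\gamma\delta+\epsilon)$. By Proposition 6, (6) holds with equality in some environment.
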